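# A Short Proof of Convergence for Bayesian Network Reasoning with Soft Evidences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Peng, Zhang and Pan on belief update in finite Bayesian networks (BN): if some distribution dominated by the prior satisfies all the soft evidences, then both BN-IPFP algorithms converge to the I-projection of the prior. This hypothesis is necessary, and it corrects the one originally printed. The proof uses one product identity, compactness, and the inequality of arithmetic and geometric means. Unlike the standard proof for iterative proportional fitting, it never estimates the distance between successive iterates. The same inequality shows that Phase 2 of algorithm SMOOTH converges for any number of inconsistent evidences, provided each evidence has the same support as the corresponding starting marginal.

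*Keywords*: Bayesian networks; soft evidence; iterative proportional fitting; I-projection.

## 1. Introduction

This paper concerns the convergence of belief update with several *soft evidences*, each of which prescribes the distribution of some variables of a BN. Enforcing one such evidence usually disturbs the others. The two BN-IPFP algorithms [8, 10] therefore enforce them repeatedly, combining Pearl's virtual evidence method [9] with the iterative proportional fitting procedure (IPFP). The main theorem of Peng, Zhang and Pan [10, Theorem 6] says that for consistent evidences, under a dominance condition, both algorithms reach the distribution that satisfies the evidences with least I-divergence from the prior. A companion result [10, Theorem 7] treats algorithm SMOOTH [11] for two inconsistent evidences.

The proof of the main theorem in Ref. 10 is a reduction. Through a theorem of Chan and Darwiche [3], it passes the question to Csiszár's convergence theorem for IPFP [4, Theorem 3.2], which contains the difficulty. The simplest complete proof of that theorem known to us is the one in Csiszár and Shields [5, Theorem 5.1]. It sums a Pythagorean identity over the steps, applies Pinsker's inequality to show that successive iterates become close, carries a convergent subsequence around a full cycle of constraints, and identifies the limit. The likelihood proof in Lauritzen [7, Chapter 4] uses instead the continuity of the full-cycle map and a separately established uniqueness theorem for maximum likelihood estimates.

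Our results are the following.

1. We prove the main theorem from first principles, under the necessary and sufficient condition that some distribution dominated by the prior satisfies all the evidences. The proof needs no Pinsker inequality or substitute for it, no continuity of the update map, and no prior existence or uniqueness theorem. It does not use the cyclic order of the evidences either.
2. Under the support condition supplied by Phase 1 of SMOOTH, we reduce the companion theorem to one displayed inequality. Under the same condition we prove convergence for any number of evidences, which was conjectured in Ref. 10.

The classical proof is already short, so the saving in (1) lies more in the tools and intermediate claims removed than in length. Several ingredients are borrowed. Our two lemmas are multiplicative forms of Gibbs' inequality and of the one-step identity of Ref. 4, and the identification of the limit follows Refs. 4 and 5. Products of this kind appear for two-way tables in Ref. 2. Looking ahead to the first violated constraint is a device from the study of projections applied in arbitrary order [1, 6], and we do not claim the freedom of order as a discovery. We know of no earlier proof of (2) for more than two evidences.

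Section 2 gives the two lemmas, Section 3 treats BN-IPFP, Section 4 treats SMOOTH, and Section 5 concludes. The theorems are proved in the Appendix. No proof relies on a result from the references.

## 2. Preliminaries

Let $X=(X_1,\dots,X_n)$ be variables with finitely many states. For $Y\subseteq X$, we write $Q(Y)$ for the marginal of $Q$, and $y$ for the restriction of an instantiation $x$ to $Y$. We write $S\ll Q$, and say that $Q$ *dominates* $S$, if $Q(x)=0$ implies $S(x)=0$. In update formulas, $0/0=0$.

The distributions on $X$ form a compact set. Thus every sequence of them has a cluster point, and a sequence with only one cluster point converges.

### 2.1. *Geometric means and I-projection*

**Definition 1.** For distributions $S$ and $Q$ on the same finite set, let

$$G_S(Q)=\prod_{x:\,S(x)>0}Q(x)^{S(x)}.$$

For fixed $S$, this is a continuous function of $Q$ with values in $[0,1]$, and it is positive exactly when $S\ll Q$. In that case the *I-divergence* is

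$$I(S\,\|\,Q)=\sum_{x:\,S(x)>0}S(x)\log\frac{S(x)}{Q(x)}=\log\frac{G_S(S)}{G_S(Q)}.$$

Otherwise it is $+\infty$. An *I-projection* of $P$ on a set of distributions is a member $S$ of the set that minimizes $I(S\,\|\,P)$.

**Lemma 1.** *$G_S(Q)\le G_S(S)$, with equality if and only if $Q=S$.*

Indeed, the weighted inequality of arithmetic and geometric means (AM–GM) gives

$$\frac{G_S(Q)}{G_S(S)}=\prod_{S(x)>0}\left(\frac{Q(x)}{S(x)}\right)^{S(x)}\le\sum_{S(x)>0}Q(x)\le1.$$

Equality throughout means that the ratios $Q(x)/S(x)$ have a common value and that this value is 1, so $Q=S$.

### 2.2. *Soft and virtual evidences*

A *soft evidence* is a distribution $R=R(Y)$, and $S$ *satisfies* it if $S(Y)=R$. A *virtual evidence* is a likelihood ratio $L(Y)$. To apply it to a BN with distribution $Q$, one adds a binary child of $Y$ that is true with probability proportional to $L(y)$, and conditions on its being true. By Bayes' rule, the result is proportional to $Q(x)L(y)$.

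Suppose $R\ll Q(Y)$, and take $L(y)=R(y)/Q(y)$ as in Ref. 3. Then $Q(x)L(y)$ has marginal $R$, so it already sums to 1. The updated distribution is therefore given by Jeffrey's rule,

$$Q'(x)=Q(x)\frac{R(y)}{Q(y)}.\tag{1}$$

**Lemma 2.** *Let $R\ll Q(Y)$ and let $Q'$ be given by (1). For every $S$ that satisfies $R$,*

$$G_S(Q')=g\,G_S(Q),\qquad\text{where}\quad g=\frac{G_R(R)}{G_R(Q(Y))}\ge1.\tag{2}$$

To see this, raise (1) to the power $S(x)$ and multiply over all $x$ with $S(x)>0$. The factor $R(y)/Q(y)$ receives the total exponent $S(y)=R(y)$, which gives the identity. Lemma 1 gives $g\ge1$.

We call $g$ the *gain* of the update. It does not depend on $S$.

## 3. BN-IPFP

We are given a BN with distribution $P(X)$ and soft evidences $R(Y^1),\dots,R(Y^m)$. Let $\mathbf S$ be the set of distributions that satisfy them all. The evidences are *consistent* if $\mathbf S\neq\varnothing$. Step $k$ uses evidence number $j(k)$. In Ref. 10 the order is cyclic: $j(k)=1+((k-1)\bmod m)$.

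### 3.1. *The two algorithms*

**Algorithm BN-IPFP-1.** Start from $Q_0=P$. At step $k$, with $j=j(k)$, apply the virtual evidence $R(Y^j)/Q_{k-1}(Y^j)$ to the current network. By (1), this gives

$$Q_k(x)=Q_{k-1}(x)\frac{R(y^j)}{Q_{k-1}(y^j)}.\tag{3}$$

The step is *well defined* if $R(Y^j)\ll Q_{k-1}(Y^j)$.

**Algorithm BN-IPFP-2.** Let $Y=Y^1\cup\dots\cup Y^m$. Run recursion (3) on distributions of $Y$ alone, starting from $P(Y)$, and let $T(Y)$ be its limit. Then apply the single virtual evidence $T(Y)/P(Y)$ to the original network.

### 3.2. *Convergence*

Theorem 6 of Ref. 10 is printed with the hypotheses of consistency and $P(Y^j)\ll R(Y^j)$ for all $j$. These do not suffice, in whichever direction the dominance is read.

**Example 1.** Take two binary variables with $P(0,0)=P(1,1)=1/2$, and let $R(X_1)=(1/2,1/2)$ and $R(X_2)=(1/3,2/3)$. The product of the two evidences satisfies both, and all the marginals are positive. Yet under the cyclic order, $(Q_k(0,0),Q_k(1,1))$ alternates between $(1/2,1/2)$ and $(1/3,2/3)$.

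The correct hypothesis is Csiszár's:

$$\mathbf S_P=\{S\in\mathbf S: S\ll P\}\neq\varnothing.\tag{4}$$

For a positive prior, this is just consistency. It is also necessary: every $Q_k$ is dominated by $P$, so a limit in $\mathbf S$ must lie in $\mathbf S_P$. The following theorem therefore covers every instance in which the conclusion of the original theorem is true, including those with zeros in the prior, the evidences or the limit.

**Theorem 1.** *Assume (4), and let the evidences be used cyclically, or in any order in which each is used infinitely often. Then $P$ has a unique I-projection $Q^*$ on $\mathbf S$, and all steps of both algorithms are well defined. BN-IPFP-1 converges to $Q^*$. The iteration in BN-IPFP-2 converges, and that algorithm returns $Q^*$.*

## 4. Inconsistent Soft Evidences

### 4.1. *Algorithm SMOOTH*

Phase 1 of SMOOTH runs IPFP until it converges or cycles. In the latter case, Phase 2 starts from the last distribution obtained, now called $Q_0$, and adjusts the evidences as well as the joint distribution.

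**Algorithm SMOOTH, Phase 2.** Fix $\alpha\in(0,1)$ and put $R_0^j=R(Y^j)$ for each $j$. At step $k$, with $j=j(k)$ in cyclic order, set

$$R_k^j=\alpha R_{k-1}^j+(1-\alpha)Q_{k-1}(Y^j),\qquad Q_k(x)=Q_{k-1}(x)\frac{R_k^j(y^j)}{Q_{k-1}(y^j)},\tag{5}$$

and keep $R_k^i=R_{k-1}^i$ for $i\neq j$.

The definition of IPFP in Ref. 10 (Definition 4) requires the current marginals to dominate the evidences throughout. Conversely, after one full cycle the joint distribution vanishes wherever an evidence does. Phase 1 therefore supplies the condition

$$R(Y^j)\text{ and }Q_0(Y^j)\text{ have the same support for every }j.\tag{6}$$

### 4.2. *Convergence of SMOOTH*

Write $\delta(S,Q)=\sum_x|S(x)-Q(x)|$ for the total variation.

**Theorem 2.** *Let $\alpha\in(0,1)$, assume (6), and let $Q_k$ be given by (5).*

*(a) If $m=2$, then $\delta(Q_k,Q_{k-1})\le\alpha\,\delta(Q_{k-1},Q_{k-2})$ for $k\ge3$, so $Q_k$ converges at least geometrically.*

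*(b) For every $m$, the sequence $Q_k$ converges.*

Part (a) gives Theorem 7 of Ref. 10. The original proof ends by noting that the step lengths strictly decrease, which alone does not imply convergence. The factor $\alpha$ that closes this gap is already present in its equations (A-4) and (A-5). We obtain it without the auxiliary projection and the theorem on minimum total variation used there.

Part (b) is the convergence assertion of the conjecture in Section 5.2 of Ref. 10.

## 5. Conclusions

Under the necessary condition (4), the convergence of BN-IPFP follows from the fact that each update multiplies $G_S$ by the same gain for every $S$ satisfying the evidence used. Compactness and the equality case of AM–GM then show that a cluster point satisfies the evidences, is optimal, and is unique. Under (6), a different nondecreasing product proves the convergence of SMOOTH. We have not addressed the other assertion of the conjecture in Ref. 10, which concerns the optimality of the limit of SMOOTH as $\alpha\to1$.

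## Appendix

### Proof of Theorem 1

**(1) The gains tend to 1.** Let $g_k$ be the gain of step $k$, and let $c_k=g_1\cdots g_k$, with $c_0=1$. By Lemma 2 and induction,

$$G_S(Q_k)=c_k\,G_S(P)>0\qquad\text{for all }S\in\mathbf S_P.\tag{A-1}$$

The induction can always continue: positivity gives $S\ll Q_k$, hence $R(Y^j)\ll Q_k(Y^j)$ for all $j$, so the next step is well defined. The sequence $c_k$ is nondecreasing and bounded by $1/G_S(P)$. Thus $c_k\to c\in[1,\infty)$, and $g_k\to1$.

**(2) Every cluster point lies in $\mathbf S_P$.** Let $Q_l\to A$ along a subsequence. Then $A\ll P$, because every $Q_l\ll P$.

Suppose $A$ violates some evidence. For each $l$ in the subsequence, let $k>l$ be the first step that uses an evidence violated by $A$. Lemma 2 applies with $S=A$ to all the steps in between, so

$$G_A(Q_{k-1})\ge G_A(Q_l).$$

Thin the subsequence so that these steps $k$ all use the same evidence $R=R(Y^j)$ and $Q_{k-1}$ converges, say to $B$. Then $G_A(B)\ge G_A(A)$, so $B=A$ by Lemma 1. By the definition of the gain,

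$$G_R(R)=g_k\,G_R(Q_{k-1}(Y^j))\longrightarrow G_R(A(Y^j)).$$

Lemma 1 now gives $A(Y^j)=R$, contrary to the choice of $k$.

**(3) Every cluster point is the I-projection.** For a cluster point $A$ and any $S\in\mathbf S_P$, (A-1) gives $G_S(A)=c\,G_S(P)$. By Lemma 1,

$$I(S\,\|\,P)=\log\frac{G_S(S)}{G_S(P)}\ \ge\ \log\frac{G_S(A)}{G_S(P)}=\log c,$$

with equality exactly when $S=A$. By part (2), $A\in\mathbf S_P$, and members of $\mathbf S\setminus\mathbf S_P$ have infinite divergence. Hence $A$ is the unique I-projection $Q^*$ of $P$ on $\mathbf S$. There is thus only one cluster point, and $Q_k\to Q^*$.

**(4) BN-IPFP-2.** Every multiplier in (3) depends on $x$ only through $y$, where $Y=Y^1\cup\dots\cup Y^m$. Summing (3) over $X\setminus Y$ shows that the iterates of BN-IPFP-2 are the marginals $Q_k(Y)$. They converge to $T(Y)=Q^*(Y)\ll P(Y)$.

For the same reason, $Q_k(x)$ is $P(x)$ times a function of $y$, so $Q_k(x)=P(x)Q_k(y)/P(y)$. In the limit, $Q^*(x)=P(x)T(y)/P(y)$. By Eq. (1), this is the output of BN-IPFP-2. □

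### Proof of Theorem 2

By (5), (6) and induction, every $Q_k$ is a distribution with the same support $D$ as $Q_0$, and every $R_k^j$ has the same support as $Q_0(Y^j)$. Also, $Q_k(Y^j)=R_k^j$ for $j=j(k)$.

**(a)** Let $k\ge3$ and $j=j(k)$. Evidence $j$ was last used at step $k-2$, so $R_{k-1}^j=Q_{k-2}(Y^j)$. By (5) and the triangle inequality,

$$\begin{aligned}\delta(Q_k,Q_{k-1})&=\sum_{y^j}\left|R_k^j(y^j)-Q_{k-1}(y^j)\right|\\&=\alpha\sum_{y^j}\left|Q_{k-2}(y^j)-Q_{k-1}(y^j)\right|\le\alpha\,\delta(Q_{k-1},Q_{k-2}).\end{aligned}$$

The step lengths are bounded by the terms of a convergent geometric series, which proves (a).

**(b)** Fix $x\in D$. Put

$$\Phi_k(x)=Q_k(x)^{1-\alpha}\prod_{i=1}^m R_k^i(y^i)^{\alpha}\in(0,1],\qquad t_k=\frac{R_{k-1}^j(y^j)}{Q_{k-1}(y^j)},\quad j=j(k).$$

Step $k$ multiplies $Q_{k-1}(x)$ by $\alpha t_k+1-\alpha$, and multiplies $R_{k-1}^j(y^j)$ by $(\alpha t_k+1-\alpha)/t_k$. Therefore

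$$\frac{\Phi_k(x)}{\Phi_{k-1}(x)}=h(t_k),\qquad h(t)=\frac{\alpha t+1-\alpha}{t^\alpha}.$$

By AM–GM, $h(t)\ge1$, with equality only at $t=1$. Thus $\Phi_k(x)$ increases to a limit $\Phi(x)>0$, and $h(t_k)\to1$. Since $h$ is continuous and tends to infinity at both $0$ and $\infty$, it follows that $t_k\to1$. This holds for every $x\in D$, so $Q_k-Q_{k-1}\to0$.

For $k\ge m$, each $R_k^i$ is the $Y^i$-marginal of one of $Q_{k-m+1},\dots,Q_k$. Hence $R_k^i-Q_k(Y^i)\to0$. Every cluster point $A$ of $(Q_k)$ therefore vanishes outside $D$ and satisfies

$$A(x)^{1-\alpha}\prod_{i=1}^m A(y^i)^\alpha=\Phi(x)>0\qquad(x\in D).\tag{A-2}$$

Let $A$ and $B$ be two cluster points. Divide their equations (A-2), take logarithms, multiply by $A(x)-B(x)$, and sum over $D$. This gives

$$(1-\alpha)\sum_{x\in D}\bigl(A(x)-B(x)\bigr)\log\frac{A(x)}{B(x)}+\alpha\sum_{i=1}^m\sum_{y^i}\bigl(A(y^i)-B(y^i)\bigr)\log\frac{A(y^i)}{B(y^i)}=0,$$

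where $y^i$ ranges over the support of $Q_0(Y^i)$. Each term has the form $(a-b)\log(a/b)$ with $a,b>0$, and so is positive unless $a=b$. Hence $A=B$, and $Q_k$ converges. □
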